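# The Price of a Switched-Off Link: Sharp Load Asymptotics for Sparse Subgraphs of the Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected network on $n$ routers needs $n-1$ links, and further links can lower its load. We determine the rate of this exchange for all-to-all unit traffic and equal link capacities. If $p\to\infty$ and $p\le n/64$, the least load of a spanning subgraph of the $n$-vertex square grid with at most $n+p$ links is $(\frac14+o(1))\,n^2/\sqrt p$. Previous bounds gave only the order of magnitude. Hence, with a fixed overprovisioning factor $t>4$, the largest fraction of its links that a large grid can switch off tends to $\frac12-\frac1{8t^2}$. For $1\le t<3/2$ the fraction is strictly smaller than this. The same load is optimal among all planar networks of maximum degree four, in the whole range $p\to\infty$, $p\le n$. In particular, the best such network has asymptotically half the load of the full grid. The lower bounds combine a new inequality between load and crossing number with the recently proved Harary–Hill formula.

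## 1 Introduction

Spare capacity can be turned into energy savings by concentrating the traffic on some links and powering down the others. Giroire, Mazauric and Moulierac (2014) studied this trade-off under all-to-all traffic, with the square grid as their main structured example. The full grid on $n$ vertices has load about $n^{3/2}/2$, and its best spanning tree has load about $3n^2/8$. Between these extremes, they keep a coarser grid switched on and attach the other routers to it by trees.

We ask whether a thinned grid should look like a grid at all, and what the best shape achieves. The answer comes from drawings of the complete graph with few crossings. Our contributions are the following.

- We prove an *inequality between load and crossing number* for planar networks of bounded degree. Together with the Harary–Hill formula, it shows that maximum degree four and at most $n+p$ links force a load of at least $(\frac14-o(1))\,n^2/\sqrt p$ as $n,p\to\infty$.

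- We show that *arrangements of random great circles* attain this bound whenever $p\to\infty$ and $p\le n$. This solves asymptotically the design problem for planar networks of maximum degree four.

- We attain the bound *inside the grid* whenever $p\to\infty$ and $p\le n/64$, using a web of rings and spokes. In this range, free planar rewiring with four ports per router gains nothing asymptotically over switching links off.

- We deduce the *limiting fraction of links that a grid can spare* for each fixed overprovisioning factor above 4, and we show that the formula fails below $3/2$.

### 1.1 Related Work

**Sparse subgraphs of the grid.** Claim 6.2.1.1 of Giroire, Mazauric and Moulierac (2014) is printed with leading term $n^2/(4\sqrt p)$, but the construction in its proof gives $n^2/(2\sqrt p)$. The printed bound cannot hold at $p=n$, where it is below the load of the full grid. Our results show that the printed constant is nevertheless the true one for $1\ll p\le n/64$, with a different network.

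The closest later work is by Giroire, Pérennes and Tahiri (2016). They obtain an upper bound of about $n^2/(3\sqrt p)$ and a lower bound roughly ten times smaller. They also show that keeping the load of the full grid takes between about $4n/3$ and $13n/9$ links. (These constants are quoted from memory and are not used below.) The same authors (2015) treat the design problem without planarity. Yancey (2015) shows that the order $n^{3/2}$ is unavoidable for vertex congestion in planar graphs.

**Routings and crossings.** Turning a routing into a drawing of $K_n$ is the embedding method of Leighton (1984). Biswal, Lee and Rao (2010) use it for flows in planar graphs. These arguments charge two routes at each common vertex and lose a constant factor. We charge them once per common subpath, using an uncrossing step familiar from metro-line layouts (see Fink & Pupyrev, 2013). We then bound the total by the number of independent cycles, with no asymptotic loss for degree four. Our constructions are inspired by the random spherical drawings of Moon (1965) and the cylindrical drawings of Harary and Hill (1963).

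The paper proceeds as follows.

- Section 2 fixes the model and the tools.
- Section 3 proves the lower bound.
- Section 4 treats the design problem, and Section 5 the grid.
- Section 6 lists what remains open.

## 2 Problem Modeling

**Definition 2.1** *A routing of a connected graph $H$ assigns a path, called a route, to each ordered pair of distinct vertices. The load $\lambda(H)$ is the least $c$ for which some routing puts at most $c$ routes on every edge, both directions counted together.*

This is the edge-forwarding index of Heydemann, Meyer and Sotteau (1989). The *excess* of $H$ is $|E(H)|-|V(H)|$.

**Definition 2.2** *$\Lambda_{\rm plan}(n,p)$ is the least load of a connected planar graph with $n$ vertices, maximum degree at most 4 and excess at most $p$. For $n=a^2$, $\Lambda_{\rm grid}(n,p)$ is the least load of a connected spanning subgraph of the $a\times a$ grid with excess at most $p$.*

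Clearly $\Lambda_{\rm plan}\le\Lambda_{\rm grid}$. The full grid has load $\lambda_1=(1+o(1))a^3/2$: the middle cut gives the lower bound, and row-then-column routing gives the upper bound. An *overprovisioning factor* $t\ge1$ means that each link has capacity $t\lambda_1$.

We write $\mathrm{cr}(K_n)$ for the least number of crossings in a plane drawing of $K_n$.

**Theorem 2.3 (Harary–Hill formula; OpenAI, 2026)**
$$\mathrm{cr}(K_n)=\frac14\Big\lfloor\frac n2\Big\rfloor\Big\lfloor\frac{n-1}2\Big\rfloor\Big\lfloor\frac{n-2}2\Big\rfloor\Big\lfloor\frac{n-3}2\Big\rfloor=(1+o(1))\frac{n^4}{64}.$$

Balko (2026) and Salazar (2026) give expositions of the proof. Only our lower bounds use this theorem. The earlier estimate $\mathrm{cr}(K_n)\ge0.985\,n^4/64$ for large $n$ (Balogh, Lidický & Salazar, 2019) would give the constant $0.248$ in place of $1/4$.

Our constructions use standard randomized rounding (Raghavan & Thompson, 1987).

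**Lemma 2.4** *Suppose that each ordered pair of vertices of $H$ is joined by a randomly chosen walk, and that each edge lies on at most $c$ of these walks in expectation. If $c/\log n\to\infty$, then $\lambda(H)\le(1+o(1))c$.*

**Proof.** Draw the walks independently and shorten them to paths. By the Chernoff bound, a given edge gets more than $c+3\sqrt{c\ln n}$ paths with probability at most $n^{-3}$. There are fewer than $n^2$ edges. □

## 3 Lower Bound for Planar Networks

Fix a routing of a connected plane graph $H$. A *meeting* of two distinct routes $P,Q$ is a connected component of the graph $P\cap Q$. It is a path, possibly a single vertex. We count meetings over all unordered pairs of routes.

Thicken the vertices of $H$ into small discs and its edges into thin strips.

**Lemma 3.1** *One can represent each vertex by a point next to its disc, and each route by a curve between its two end points that follows its discs and strips, so that there are no more crossings than meetings.*

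**Proof.** On the boundary of each disc, reserve an arc away from the strips. Place on it a separate port for each route ending at that vertex. A *layout* chooses, for each edge, an order of the routes using it. Draw the routes in that order as disjoint arcs in the strips, and as chords in the discs. Two chords cross exactly when their ends interlace. Take a layout with the fewest crossing pairs of chords.

Suppose that $P$ and $Q$ cross at two different vertices $z,z'$ of one meeting. Exchange their positions on all edges of the meeting between $z$ and $z'$. At the intermediate vertices, the set of chords is unchanged.

At each of $z$ and $z'$, two crossing chords are replaced by two disjoint chords on the same four points. No third chord gains a crossing. Indeed, if it splits these points as $0+4$ or $1+3$, its count is unchanged, and if it splits them as $2+2$, it crossed both old chords. The total therefore decreases, a contradiction.

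So each meeting contains at most one crossing of its two routes. Finally, join the ports of each disc by a crossing-free fan to a point just outside it, and perturb to remove triple points. □

**Lemma 3.2** *Let $H$ have $n$ vertices, maximum degree at most $\Delta$ and excess at most $p$, where $p\ge0$. A routing with at most $c$ routes per edge has at most*
$$\frac{\Delta}{4}\,pc^2+4\Delta n^2c$$
*meetings.*

**Proof.** Repeatedly delete a vertex of degree one, and call what remains the *core*. It has the same excess as $H$. Unless it is a single vertex, its minimum degree is at least two. The graph $H$ consists of the core and of a tree $T_z$ attached at each core vertex $z$, where $z\in T_z$.

*At most $2\Delta c$ routes touch $T_z$.* At most $\Delta c$ routes use a core edge at $z$. Every other route touching $T_z$ has both ends in it, so there are at most $s(s-1)$ of these, where $s=|T_z|$. If $s\ge2$, a centroid of $T_z$ has a branch with $j$ vertices, where $(s-1)/\Delta\le j\le s/2$. The edge leading to this branch is a bridge of $H$. Thus $c\ge2j(s-j)\ge s(s-1)/\Delta$, as required.

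*Terminal meetings.* Call a meeting of $P,Q$ *terminal* if it touches a tree $T_z$ containing an end of $P$ or of $Q$. A route intersects $T_z$ in a path or not at all. Hence two routes have at most one meeting touching $T_z$. Choosing a route, one of its ends, and a second route gives at most $n^2\cdot2\cdot2\Delta c$ terminal meetings. If the core is a single vertex, there are no other meetings.

*Other meetings.* A route is *in transit* at a core vertex $z$ if it contains $z$ and has no end in $T_z$. It then uses two core edges at $z$. Give a pair of routes in transit at $z$ the weight $1-j/2\ge0$, where $j$ is the number of edges at $z$ that they share.

A non-terminal meeting $S$ lies in the core, and both routes are in transit at all its vertices. Their weights along $S$ add up to $|V(S)|-|E(S)|=1$. It is therefore enough to bound the total weight.

Let $z$ have degree $d$ in the core. Let $x_1,\dots,x_d\le c$ count the routes in transit at $z$ on its $d$ core edges. There are $T=\frac12\sum x_i$ routes in transit, and the weight at $z$ is
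$$\binom T2-\frac12\sum_i\binom{x_i}2=\frac18\Big(\sum_i x_i\Big)^2-\frac14\sum_i x_i^2\le\frac{d-2}{8d}\Big(\sum_i x_i\Big)^2\le\frac{d(d-2)}8c^2 .$$
The first inequality is Cauchy–Schwarz. Since $2\le d\le\Delta$ and the numbers $d-2$ add up to at most $2p$, the total weight is at most $\Delta pc^2/4$. □

**Theorem 3.3** *Let $H$ be a connected planar graph with $n$ vertices, maximum degree at most $\Delta$, excess at most $p$ with $p\ge0$, and load at most $c$. Then*
$$16\,\mathrm{cr}(K_n)\le\Delta\,(pc^2+16n^2c).$$
*Consequently, for fixed $\Delta$ and $n,p\to\infty$,*
$$c\ge(1-o(1))\frac{n^2}{2\sqrt{\Delta p}}.$$

**Proof.** Draw an optimal routing as in Lemma 3.1. For each unordered pair of vertices, independently keep one of its two curves uniformly at random. This gives a drawing of $K_n$ in which each crossing survives with probability at most $1/4$. Lemma 3.2 yields the first inequality.

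Writing $c=xn^2/\sqrt p$ and applying Theorem 2.3, we get $\Delta(x^2+16x/\sqrt p)\ge\frac14-o(1)$. This gives the second. □

For $\Delta=4$ the constant is $1/4$. For $\Delta=3$ it is larger by a factor $2/\sqrt3$, so the optimal networks below cannot avoid routers with four active interfaces.

## 4 Topology Study: the Planar Design Problem

**Theorem 4.1** *If $p\to\infty$ and $p\le n$, then*
$$\Lambda_{\rm plan}(n,p)=\Big(\frac14+o(1)\Big)\frac{n^2}{\sqrt p}.$$
*In particular, the least load of a connected planar graph with $n$ vertices and maximum degree at most four is $(\frac14+o(1))n^{3/2}$.*

**Proof.** The second statement is the case $p=n$. Theorem 3.3 gives the lower bound. For the upper bound, fix a small $\varepsilon>0$ and put $L=\lfloor\sqrt p\rfloor$.

*The network.* Choose independent uniform points $\xi_1,\dots,\xi_L$ on the unit sphere, and let $C_i$ be the great circle with pole $\xi_i$. Almost surely the circles form a connected 4-regular plane graph. Its vertices are the $L(L-1)$ points
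$$u_{ij}=\frac{\xi_i\times\xi_j}{|\xi_i\times\xi_j|}\qquad(i\ne j),$$
and its excess is $L(L-1)\le p$.

Split $n$ as evenly as possible into $L$ integers. Split the $i$th of these as evenly as possible into integers $\omega_{ij}$, $j\ne i$. Then
$$1\le\omega_{ij}=O(n/L^2),\qquad\sum_j\omega_{ij}=(1+o(1))n/L .$$
Orient each circle, and subdivide the edge of $C_i$ leaving $u_{ij}$ with $\omega_{ij}-1$ new vertices. The graph now has $n$ vertices and the same excess.

The new vertices send and receive through $u_{ij}$, which adds $O(n^2/L^2)$ to the load. It remains to send $\omega_{ij}\omega_{kl}$ units from each $u_{ij}$ to each other $u_{kl}$. If the two share an index, use a common circle. The vertices $u_{ij}$ on a circle have total weight $O(n/L)$, so this also adds $O(n^2/L^2)$.

*The routes.* Let $i,j,k,l$ be distinct. Call a fifth index $m$ *suitable* if $\xi_m$ is within angle $\varepsilon$ of the direction $u_{ij}\times u_{kl}$. Given the other poles, this has a probability $\alpha>0$ that depends only on $\varepsilon$. By the Chernoff bound, with probability $1-o(1)$ every quadruple has at least $(1-\varepsilon)\alpha L$ suitable indices.

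Each unit of traffic picks a suitable $m$ uniformly and follows three shortest arcs:

1. along $C_i$, from $u_{ij}$ to the nearest point of $C_i\cap C_m$;
2. along $C_m$, to the point of $C_m\cap C_k$ nearest to $u_{kl}$;
3. along $C_k$, to $u_{kl}$.

For five fixed indices, let $\ell_1,\ell_2,\ell_3$ be the expected lengths of these arcs, given that $m$ is suitable. This conditioning does not change the law of the other four poles. As $\varepsilon\to0$, the circle $C_m$ tends to the great circle through $u_{ij}$ and $u_{kl}$, which almost surely differs from $C_i$ and $C_k$. So the total length tends to the distance between two independent uniform points. By bounded convergence, $\ell_1+\ell_2+\ell_3\to\pi/2$.

*The load.* Cut each circle $C_q$ into $\lceil1/\varepsilon\rceil$ equal arcs, in a way that depends only on $\xi_q$. For one such arc $I$, let $Y_I$ be the sum of $\omega_{ij}\omega_{kl}$ over the tuples $(i,j,k,l,m)$ of distinct indices for which $m$ is suitable and one of the three arcs lies on $C_q$ and meets $I$.

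Condition on $\xi_q$. The index $q$ must play the role of $i$, $m$ or $k$. For each role, the tuples have total weight at most $(1+o(1))n^2$. The construction commutes with rotations, and in particular with those about $\xi_q$. So a tuple with $q$ in the $s$th role contributes with probability at most $\alpha(\ell_s/2\pi+\varepsilon)$. Hence
$$\mathbb E[Y_I\mid\xi_q]\le(1+o(1))\,\alpha n^2\Big(\frac{\ell_1+\ell_2+\ell_3}{2\pi}+3\varepsilon\Big).$$

Changing one other pole affects $O(L^3)$ of these tuples, so it changes $Y_I$ by at most $b=O(n^2/L)$. By the bounded differences inequality (McDiarmid, 1989), $Y_I$ exceeds its conditional mean by $y$ with probability at most $\exp(-2y^2/(Lb^2))$. For $y=\varepsilon\alpha n^2$ this is $e^{-\Omega(L)}$, and there are only $O(L)$ arcs $I$.

We can therefore fix circles for which no such deviation occurs and every quadruple has enough suitable indices. An edge of $C_q$ with an interior point in $I$ then has expected load at most
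$$\frac{Y_I}{(1-\varepsilon)\alpha L}+O\Big(\frac{n^2}{L^2}\Big)\le\frac{1+o(1)}{1-\varepsilon}\Big(\frac{\ell_1+\ell_2+\ell_3}{2\pi}+4\varepsilon\Big)\frac{n^2}L .$$
Apply Lemma 2.4 and let $\varepsilon\to0$. □

## 5 Results on the Square Grid

Throughout this section $n=a^2$. We view the grid as a cylinder made of concentric square rings. A route moves radially and also turns around the center. Radial traffic is heaviest at the ring that encloses half of the vertices, so each route turns at whichever of its two ends is farther from that ring, measured by enclosed area. Active rings are then dense only where spokes are sparse, and few cycles are created.

### 5.1 Constructions

**Lemma 5.1 (Rings and Spokes)** *Fix $t\ge4$ and $\varepsilon>0$. For all large $a$, the $a\times a$ grid has a connected spanning subgraph with excess at most $(\frac1{4t^2}+\varepsilon)n$ and load at most $(t+\varepsilon)a^3/2$.*

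**Proof.** Fix a large integer $W$, and then $\delta>0$ with $\delta W$ small. Implicit constants may depend on $t,W,\delta$, except in estimates where $\delta$ or $W$ is displayed. Put
$$c=ta^3/2,\qquad R=\lfloor(a-1)/2\rfloor,\qquad M=\lfloor a^{1/4}\rfloor,\qquad K=\lfloor\sqrt M\rfloor .$$
For $0\le\rho\le1$, define
$$h(\rho)=\frac4t\,\rho\,|2\rho^2-1|,\qquad g(\rho)=\rho(1-\rho^2).$$
Since $t\ge4$, we have
$$h+g\le\max(\rho^3,\,2\rho-3\rho^3)\le1\qquad\text{and}\qquad g<2/5.\tag{1}$$

Choose coordinates so that the grid contains $\{-R,\dots,R\}^2$. *Ring $r$* is the cycle of the $8r$ vertices with $\max(|x|,|y|)=r$, and its *radius* is $\rho=r/R$. It encloses $\rho^2n+O(a)$ vertices.

Group the rings with radius in $[\delta,1-\delta]$ into *bands* of $M$ consecutive rings, leaving out fewer than $M$ at the outer end. The first $K$ rings of a band form its *margin*. Within a band, $\rho,h,g$ denote the values at its first ring. They vary by $O(M/a)$ over this band and the next, and $\rho$ and $g$ are bounded away from zero.

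Vertices in bands are *regular*. All other vertices lie in a union of $O(\delta a)$ rows and columns.

**Active rings.** In each band put $A=\lfloor hM\rfloor+2$. By (1), $A<M$ for large $a$. The $i$th ring of the band is *active* if $\lfloor iA/M\rfloor>\lfloor(i-1)A/M\rfloor$. There are $A$ active rings in the band, and its first ring is inactive. A run of $j$ consecutive active rings satisfies $j<jA/M+1$. By (1),
$$j\le(1+o(1))/g.\tag{2}$$

**Spokes.** In each band put $B=\lceil\rho ga/t\rceil$. In the sector $|x|<y$, build one spoke for each $\sigma=-1+(2i-1)/B$, $1\le i\le B$, as follows. Write $\langle\cdot\rangle$ for rounding toward zero.

- The spoke starts at $(\langle\sigma r_0\rangle,r_0)$, where $r_0$ is the first ring of the band.
- On each inactive ring $r$, it moves along the ring to abscissa $\langle\sigma r\rangle$.
- It goes from each ring to the next by a vertical edge.
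- It runs through its own band and through the margin of the next band, if there is one.

Rotating gives the spokes of the other three sectors, so the band has $4B$ spokes. No spoke uses an edge of an active ring.

A spoke stays in its open sector. By (2), on ring $r$ it is within $(1+o(1))/g+2$ of the position $\sigma r$. Consecutive positions are at distance $2r/B=(1+o(1))t/g$. By (1), $t/g>2(1/g+2)+1$. Hence *the spokes of one band are vertex-disjoint*.

**The subgraph.** Switch on the active rings and the spokes. Also switch on every $W$th row and column and the four sides of the grid. These *service lines* cut the grid into closed rectangular *blocks* with sides at most $W$. Finally, join each vertex not yet covered to its upper neighbor. Call the result $H$.

The part of $H$ in each block is connected. Indeed, an uncovered vertex climbs until it meets a ring, a spoke or a service line. A ring or spoke is too long to fit in a block, so it leads to the block's boundary. It follows that $H$ is connected, and that two vertices at grid distance $D$ are joined in $H$ by a path staying within distance $O(D+W)$ of them. We call such a path a *hop*.

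**Excess.** The upward edges do not change the excess. The service lines add at most $2n/W+O(a)$ to it. The excess of the union of the active rings and spokes is at most its number of vertices of degree at least three.

The margins contain $o(n)$ vertices. Elsewhere, a vertex of degree at least three in this union is the unique common vertex of an active ring and a spoke of the same band. The number of these is at most
$$\sum_{\rm bands}4AB\le\frac{4aR}t\int_0^1\rho\,g\,h\,d\rho+o(n)=\frac{4n}{t^2}\int_0^1\mu(1-\mu)|2\mu-1|\,d\mu+o(n),$$
where $\mu=\rho^2$. The last integral equals $1/16$. So $H$ has excess at most $n/(4t^2)+2n/W+o(n)$.

**Routes between regular vertices.** An *angle* is a point on the boundary $\Sigma$ of $[-1,1]^2$. The spoke with parameter $\sigma$ *owns* the arc of $\Sigma$ of length $2/B$ centered at $(\sigma,1)$, and similarly in the other sectors. Thus the spokes of a band divide $\Sigma$ into $4B$ equal arcs. Let $[\theta,r]$ be the vertex of ring $r$ nearest to $r\theta$. On ring $r$, a spoke owning $\theta$ is within $O(1)$ of $[\theta,r]$.

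Consider an ordered pair of regular vertices. Its *pivot* $w$ is the end whose own ring has the larger value of $|2\rho^2-1|$, with ties going to the source. Let $v$ be the other end.

Give each end $u$, on ring $r(u)$, an independent angle $\theta(u)$, uniform in the arc of $\Sigma$ of length $1/r(u)$ centered at $u/r(u)$. If $u$ is uniform on its ring, then $\theta(u)$ is uniform on $\Sigma$. Also choose, independently and uniformly, an index $i\in\{1,\dots,K\}$ and an active ring $r^*$ in the band of $w$. Join $v$ and $w$ by the following walk.

1. Go from ring $r(v)$ to ring $r(w)$ along spokes owning $\theta(v)$, starting with a hop from $v$. The spoke of a band is used between the $i$th ring of that band and the $i$th ring of the next, and changes of spoke are made there by hops. In the innermost and outermost bands, the spoke also serves the remaining rings.
2. Hop to $[\theta(v),r^*]$.
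3. Follow ring $r^*$ the shorter way to $[\theta(w),r^*]$, breaking ties at random.
4. Hop to $w$.

**Load of the rings.** A band has $(4+o(1))\rho aM$ vertices. Each is the pivot of at most $2(|2\rho^2-1|+O(M/a))n$ ordered pairs. So the number of pairs with pivot in the band is at most
$$(4+o(1))\,c\,\big(hM+O(M^2/a)\big)\le(4+o(1))\,cA .$$
Fix the rings of the source and of the destination, which determines which end is the pivot. Average over the two vertices, allowing them to coincide, since this only adds traffic. The two ends of step 3 are then independent and uniform on ring $r^*$, so a given edge of that ring is used with probability $1/4$. Each active ring is chosen with probability $1/A$. Step 3 thus puts expected load at most $(1+o(1))c$ on each edge.

**Load of the spokes.** Consider a spoke edge with an end on ring $r$. Step 1 follows the spoke along it only if $r$ lies weakly between $r(v)$ and $r(w)$. This holds for at most $(2+o(1))\rho^2(1-\rho^2)n^2$ ordered pairs. By the same averaging, a fraction $1/(4B)$ of them have $\theta(v)$ in the arc of the given spoke. The expected load is at most
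$$(2+o(1))\frac{\rho g\,n^2}{4B}\le(1+o(1))c.\tag{3}$$

An edge can belong to two spokes only inside a margin. Suppose that it has an end on the $k$th ring of the margin. The inner spoke is used there only if $i\ge k$, and the outer one only if $i\le k$. These probabilities add up to $1+1/K$, so (3) also bounds the combined load.

**Load of the hops.** A change of spoke covers distance $O(1)$. By the count in (3) and the choice of $i$, the expected number of changes at any vertex is $O(c/K)$. These hops add $O(c/K)=o(c)$ to each edge.

The other three hops stay within $O(M)$ of $v$, of $[\theta(v),r(w)]$ and of $w$, respectively. After averaging, the middle vertex is uniform on ring $r(w)$. So each grid vertex plays each of these three roles for at most $2n$ pairs in expectation. These hops add $O(nM^2)=o(c)$.

**Remaining pairs.** Suppose that one end $v$ lies in one of the $O(\delta a)$ exceptional rows, and call the other end $w$. Assign each vertex to a block containing it. Hop from $v$ to the upper left corner of its block. Follow a service column and then a service row to the upper left corner of the block of $w$, and hop to $w$.

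A service column is used by $O(\delta aW)$ choices of $v$, each with at most $n$ choices of $w$. A service row is used by $O(aW)$ choices of $w$, each with $O(\delta n)$ choices of $v$. The hops add $O(W^2n)$. Exceptional columns are handled symmetrically.

Active rings and spokes share no edge. Altogether, each edge has expected load at most $(1+o(1))c+O(\delta Wa^3)$. Taking $W$ large and then $\delta$ small, Lemma 2.4 completes the proof. □

Smaller excesses are reached by enlarging a small solution, following the division into regions of Giroire, Mazauric and Moulierac (2014).

**Lemma 5.2 (Enlargement)** *Suppose that the $b\times b$ grid has a connected spanning subgraph with excess $p$ and load $c$. For $a\ge b$, the $a\times a$ grid has one with excess $p$ and load at most $\lceil a/b\rceil^4(c+2b^2)$.*

**Proof.** Put $k=\lceil a/b\rceil$. Divide the rows into $b$ nonempty intervals of size at most $k$, and likewise the columns. This gives $b^2$ boxes. Represent each vertex of the small grid by the lower left corner of its box, and each edge of the subgraph by a straight segment.

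The part of this subdivision in a box is a path containing the corner. Extend it by pendant edges to a spanning tree of the box. The excess is unchanged.

Route each pair through the corners of its two boxes. Travel between corners puts at most $k^4c$ routes on an edge. Travel inside the end boxes adds at most $2k^2a^2\le2k^4b^2$. □

### 5.2 Results

**Theorem 5.3** *If $p\to\infty$ and $p\le n/64$, then*
$$\Lambda_{\rm grid}(n,p)=\Big(\frac14+o(1)\Big)\frac{n^2}{\sqrt p}.$$

**Proof.** Theorem 3.3 gives the lower bound. For the upper bound, passing to subsequences, we may assume that $p/n\to\beta\in[0,1/64]$.

If $\beta>0$, apply Lemma 5.1 with $t$ slightly larger than $1/(2\sqrt\beta)\ge4$ and with $\varepsilon$ small. The excess is at most $p$. The load bound is within a factor arbitrarily close to 1 of $a^3/(4\sqrt\beta)\sim n^2/(4\sqrt p)$.

If $\beta=0$, put $b=\lceil8\sqrt p\,\rceil=o(a)$. The first case gives a subgraph of the $b\times b$ grid with excess at most $p$ and load at most $(1+o(1))b^4/(4\sqrt p)$. This bound has order $b^3$, so Lemma 5.2 multiplies it by $(1+o(1))a^4/b^4$. □

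**Corollary 5.4 (Spared Interfaces)** *For a fixed overprovisioning factor $t>4$, the least number of links of the grid that must stay on is*
$$\Big(1+\frac1{4t^2}+o(1)\Big)n .$$
*The largest fraction of links that can be spared thus tends to $\frac12-\frac1{8t^2}$. The lower bound on the number of links holds for every fixed $t\ge1$.*

**Proof.** For the lower bound, use the first inequality of Theorem 3.3 with $\Delta=4$ and $c=t\lambda_1$, together with Theorem 2.3. For the upper bound, take $p=\lfloor(1+\varepsilon)n/(4t^2)\rfloor$, which is at most $n/64$ for small $\varepsilon$. Theorem 5.3 gives load $(1+o(1))t\lambda_1/\sqrt{1+\varepsilon}$, which is eventually below $t\lambda_1$. The full grid has $(2+o(1))n$ links. □

At the same capacity, the coarse grid of load $n^2/(2\sqrt p)$ uses asymptotically four times as many links beyond a spanning tree.

### 5.3 Lower Bound for Small Overprovisioning

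By Theorem 4.1, a freely designed planar network of maximum degree four meets the count of Corollary 5.4 for every $t\ge1$. The grid does not, because its vertices are too close to the outer face.

**Theorem 5.5** *For each fixed $t$ with $1\le t<3/2$, there is $\eta>0$ such that, for large $a$, every connected spanning subgraph of the grid with load at most $t\lambda_1$ has excess at least $(1+\eta)n/(4t^2)$.*

**Proof.** Let $c=t\lambda_1$, and let the subgraph have excess $p$, which is positive by Corollary 5.4. Take the random drawing of $K_n$ from the proof of Theorem 3.3, built on the usual picture of the grid. It has at most $pc^2/4+o(n^4)$ crossings in expectation.

For each vertex $v$, draw an arc $\gamma_v$ from outside the square to the point representing $v$. It enters through the nearest side, runs between two consecutive rows or columns, and ends by going around the disc of $v$. It can be made polygonal with $O(1)$ segments. It crosses at most $s(v)+O(1)$ strips, where $s(v)$ is the distance from $v$ to the boundary.

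We have $\sum_v s(v)=(\frac16+o(1))an$, and a strip contains at most $c/2$ curves in expectation. So the arcs $\gamma_v$ together cross the drawing at most $(t/24+o(1))n^3$ times in expectation.

Add $k=\lfloor\varepsilon n\rfloor$ vertices outside the square. Join each of them to every $v$ by staying outside the square until reaching $\gamma_v$ and then following it closely. Join the new vertices to each other outside the square. All new edges can be taken polygonal with $O(1)$ segments, so they cross one another $O(\varepsilon^2n^4)$ times. By Theorem 2.3,
$$\frac{1+4\varepsilon-o(1)}{64}\,n^4\le\mathrm{cr}(K_{n+k})\le\frac{pc^2}4+\Big(\frac{\varepsilon t}{24}+O(\varepsilon^2)+o(1)\Big)n^4 .$$

Since $t/24<1/16$, a small fixed $\varepsilon$ gives $pc^2\ge(1+2\eta)n^4/16$ for some $\eta>0$ and all large $a$. Finally, $c^2=(1+o(1))t^2n^3/4$. □

## 6 Conclusion and Perspectives

Under all-to-all traffic, each independent cycle of a planar network of maximum degree four and capacity $c$ pays for at most about $c^2/4$ crossings in a drawing of $K_n$. When the number of cycles grows, great circles achieve this rate. So do rings and spokes inside a grid whose fixed overprovisioning factor exceeds 4. The results are asymptotic, and we make no claim that the constructions help on small networks.

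Three questions remain open.

- The formula of Corollary 5.4 fails for $t<3/2$ and holds for $t>4$. Where does it begin to hold? Our construction stops at 4 because the density of active rings reaches 1 at the boundary.
- How many links does the grid need for smaller $t$, and in particular for $t=1$?
- Is the constant $1/(2\sqrt\Delta)$ of Theorem 3.3 attained for $\Delta=3$, for example by subgraphs of the hexagonal grid?
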